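\documentclass[prr,aps,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Sample Complexity of the Shadow-Based
Non-Orthogonal Quantum Eigensolver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the sample complexity bound of Ren \emph{et al.} for
the shadow-based Non-Orthogonal Quantum Eigensolver (NOQE). The bound says that
third-order U-statistics of
$\mathcal{O}(1/\epsilon^2+D^{5/6}B^{1/6}/\epsilon^{1/3})$ Clifford shadows
estimate $\Tr(O\rho_1\rho_2)$ to error $\epsilon$, for pure states in dimension
$D$ and a normalized observable with $\Tr(O^2)\le B$. The original derivation
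sorts covariances by the coincidences among twelve sample indices and is
presented as a sketch. Here the usual single-shot variance bound is used to
remove the factors of a matrix product one at a time, and no covariance has to
be evaluated. The proof concerns the same estimator, has explicit constants,
and holds unchanged for U-statistics of every order, for any number of states,
and for mixed states.
\end{abstract}

\maketitle

\section{Introduction}

Subspace methods for electronic structure use a quantum computer to measure
Hamiltonian and overlap matrices, and leave the diagonalization to a classical
computer. The Non-Orthogonal Quantum Eigensolver (NOQE)~\cite{baek} is one such
method, and it runs separate circuits for every pair of its $M$ reference
states. Ren \emph{et al.}~\cite{ren} showed that classical shadows~\cite{hkp}
of the individual states suffice, which makes the measurement cost linear in
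$M$. Their main theoretical result bounds the number of shadows needed when the
data are processed with third-order U-statistics.

Their analysis extends that of Grier, Pashayan, and Schaeffer~\cite{gps} for
second order. The variance is expanded into covariances, and each pattern of
repeated samples is evaluated from the exact second moment of a shadow. For two
states at third order there are twelve indices, and the traces run over as many
as eight copies of the Hilbert space. Ref.~\cite{ren} discusses the two extreme
patterns, asserts that the others are no larger, and leaves higher orders open.

Several other works analyze U-statistics of arbitrary order for spectral
functions $\Tr p(\rho)$ of a single state. Pelecanos \emph{et al.}~\cite{pttw}
bound the variance of the moment estimators. Bakshi, Singh, and Tan~\cite{bst}
use the Hoeffding (Efron--Stein) decomposition~\cite{hoeffding48} to reduce the
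variance to derivative operators on several copies of the Hilbert space.
Song~\cite{song} combines that decomposition with repeated conditional use of
the single-shot variance bound. These last two arguments are the closest to
ours. In Song's bound, however, each additional noise factor costs $(D+1)^2$ in
dimension $D$, whereas the result of Ref.~\cite{ren} requires a cost of
$\mathcal{O}(D)$.

In this work we prove that result using only $D\times D$ matrices. Summing the
single-shot bound over matrix entries shows that the noise of a shadow,
multiplied onto either side of a matrix, increases its mean squared Frobenius
norm by a factor of at most $3D$. A product can therefore be stripped from both
ends down to any one chosen factor. The two terms of the sample complexity come
from choosing a state or the observable as that factor. The other tools are
standard: averaging over permutations~\cite{hoeffding63}, block means of
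shadows, also called batch shadows~\cite{rath}, and the simplest case of
Hoeffding's decomposition.

Sections~\ref{sec:noqe} and~\ref{sec:shadow} recall the estimation task and the
measurement. Section~\ref{sec:main} states the theorem,
Sec.~\ref{sec:cost} applies it to NOQE, and Sec.~\ref{sec:summary} concludes.
The complete proof of the theorem is Appendix~\ref{app:proof}.

\section{NOQE Framework}\label{sec:noqe}

Given $N$-qubit reference states $|\psi_1\rangle,\dots,|\psi_M\rangle$, NOQE
solves $\mathbf{H}\vec c=E\,\mathbf{S}\vec c$, where
$H_{ij}=\langle\psi_i|H|\psi_j\rangle$ and
$S_{ij}=\langle\psi_i|\psi_j\rangle$. The reference states are orthogonal to
the vacuum $|0\rangle$. Let $\rho_i$, $\rho_i^R$, and $\rho_i^I$ be the
projectors onto $|\psi_i\rangle$, $(|0\rangle+|\psi_i\rangle)/\sqrt2$, and
$(|0\rangle+\mathrm{i}|\psi_i\rangle)/\sqrt2$. The protocol of Ref.~\cite{ren}
recovers the matrix elements from
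\begin{equation}\label{eq:traces}
\begin{aligned}
\Tr(\rho_i\rho_j)&=|S_{ij}|^2, &\qquad
4\Tr(\rho_i^R\rho_j^R)&=1+2\operatorname{Re}S_{ij}+|S_{ij}|^2,\\
\Tr(H\rho_j\rho_i)&=H_{ij}S_{ji}, &
4\Tr(\rho_i^I\rho_j^R)&=1+2\operatorname{Im}S_{ij}+|S_{ij}|^2.
\end{aligned}
\end{equation}
The statistical task is thus to estimate the trace of an observable times a
product of states.

We write $D=2^N$, $\|A\|_2^2=\Tr(A^\dagger A)$, and $\|A\|_\infty$ for the
spectral norm. As in Ref.~\cite{ren}, observables, including $H$, are rescaled
to have spectral norm at most one. For a complex random variable,
$\Var[w]=\E|w-\E w|^2$.

\section{Shadow Tomography}\label{sec:shadow}

\subsection{Classical Shadows and the Single-Shot Bound}

Apply a uniformly random $N$-qubit Clifford unitary $U$ to a copy of $\rho$ and
measure in the computational basis. If the outcome is $z$, the classical shadow
is the Hermitian matrix $\hat\rho=(D+1)U^\dagger|z\rangle\langle z|U-I$. The
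only fact about shadows that we use is the basic guarantee of Huang, Kueng, and
Preskill~\cite{hkp} for one linear function of one shadow:
\begin{equation}\label{eq:single}
\E[\hat\rho]=\rho,\qquad \Var[\Tr(A\hat\rho)]\le3\|A\|_2^2
\quad\text{for every } A\in\mathbb{C}^{D\times D}.
\end{equation}
It is usually stated for Hermitian $A$. The general case follows by writing
$A=A_1+\mathrm{i}A_2$ with $A_1,A_2$ Hermitian, since each side of the
inequality is then the sum of its values at $A_1$ and $A_2$.
Appendix~\ref{app:single} recalls the standard derivation.

\subsection{Postprocessing with U-Statistics}

From $n\ge m$ independent shadows $\hat\rho_{(1)},\dots,\hat\rho_{(n)}$ of
$\rho$, the U-statistic of order $m$ is
\begin{equation}\label{eq:ustat}
\hat\rho^{(U_m)}=\frac{1}{n(n-1)\cdots(n-m+1)}
\sum_{\alpha_1,\dots,\alpha_m\ \text{distinct}}
\hat\rho_{(\alpha_1)}\cdots\hat\rho_{(\alpha_m)}.
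\end{equation}
It is Hermitian, and its mean is $\rho^m$, which equals $\rho$ for a pure
state.

\section{Sample Complexity with U-Statistics}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix integers $s,m\ge1$ and put $k=sm$. Let $\rho_1,\dots,\rho_s$ be $N$-qubit
states, with independent datasets of $n\ge m$ shadows each. If
$\|O\|_\infty\le1$ and $\|O\|_2^2\le B$, then
$\hat o=\Tr\bigl(O\hat\rho_1^{(U_m)}\cdots\hat\rho_s^{(U_m)}\bigr)$
has mean $o=\Tr(O\rho_1^m\cdots\rho_s^m)$, and
\begin{equation}\label{eq:variance}
\Var[\hat o]\le2^k\max\left\{\frac{6m}{n},\;
D^{k-1}B\left(\frac{6m}{n}\right)^{k}\right\}.
\end{equation}
For $\epsilon,\delta\in(0,1]$, medians of independent copies of these
estimators give any $K$ such quantities to additive error $\epsilon$,
simultaneously with probability at least $1-\delta$, using
\begin{equation}\label{eq:complexity}
\mathcal{O}\left(\log\frac{2K}{\delta}
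\left\{\frac1{\epsilon^2}+\frac{D^{1-1/k}B^{1/k}}{\epsilon^{2/k}}\right\}\right)
\end{equation}
shadows per dataset. The implied constant depends only on $k$.
\end{theorem}

For pure states, $o=\Tr(O\rho_1\cdots\rho_s)$. Table~\ref{tab:cases} shows how
the bounds of Refs.~\cite{gps,ren} follow, and its last row is the main result
of Ref.~\cite{ren}. The appendix of that paper works with the symmetrized
quantity $\Tr(O\rho_1\rho_2)+\Tr(O\rho_2\rho_1)$ for Hermitian $O$. Its
estimator is $2\operatorname{Re}\hat o$, which has variance at most
$4\Var[\hat o]$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lccll}
\toprule
Function & $m$ & $k$ & Sample complexity & Earlier statement\\
\midrule
Linear ($s=1$) & 2 & 2 & $1/\epsilon^2+\sqrt{DB}/\epsilon$
 & Ref.~\cite{gps}, Theorem 6\\
Bilinear ($s=2$) & 1 & 2 & $1/\epsilon^2+\sqrt{DB}/\epsilon$
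 & Ref.~\cite{ren}, Eq.~(29)\\
Linear ($s=1$) & 3 & 3 & $1/\epsilon^2+D^{2/3}B^{1/3}/\epsilon^{2/3}$
 & Ref.~\cite{ren}, Eq.~(28)\\
Bilinear ($s=2$) & 3 & 6 & $1/\epsilon^2+D^{5/6}B^{1/6}/\epsilon^{1/3}$
 & Ref.~\cite{ren}, Eq.~(30)\\
\bottomrule
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:main}, without constants and the
logarithmic factor. Each row was originally obtained by a separate covariance
calculation.}
\label{tab:cases}
\end{table}

Purity is not assumed in the theorem. It therefore also covers the numerator
$\Tr(O\rho^m)$ and the denominator $\Tr(\rho^m)$ used in shadow distillation of
a noisy state~\cite{seif}.

\section{Measurement Cost of NOQE}\label{sec:cost}

Apply Theorem~\ref{thm:main} with $s=2$, $m=3$, and $B=D$ to
Eq.~\eqref{eq:traces}, using two independent datasets of $\rho_i$ for the
diagonal element $H_{ii}$. Each trace is then estimated to error $\epsilon$,
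with any fixed confidence, from a common pool of
\begin{equation}\label{eq:total}
\mathcal{O}\bigl(M\{1/\epsilon^2+D/\epsilon^{1/3}\}\bigr)
\end{equation}
measurements. This is the total cost reported in Ref.~\cite{ren}. A guarantee
for all $\mathcal{O}(M^2)$ traces at once costs a further factor
$\mathcal{O}(\log 2M)$.

The overlaps are affine functions of these traces and inherit their accuracy.
Recovering $H_{ij}$ requires a division by $S_{ji}$, which magnifies the error
when the overlap is small. As a supplement to the theorem, we note that the
division can be avoided by reading amplitudes off against the vacuum, an idea
taken from Huggins \emph{et al.}~\cite{huggins}. The proof is in
Appendix~\ref{app:direct}.

\begin{proposition}\label{prop:direct}
Let $Y$ and $Y'$ be independent means of $n$ shadows of $\rho_i^R$ and
$\rho_j^R$, respectively, and let $Q=I-|0\rangle\langle0|$. If
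$\|O\|_\infty\le1$ and $\|O\|_2^2\le B$, then
$4\langle0|YQOQY'|0\rangle$ has mean $\langle\psi_i|O|\psi_j\rangle$ and
variance at most $24/n+144B/n^2$.
\end{proposition}

With $O=H$ and $O=I$, this gives each $H_{ij}$ and $S_{ij}$ to error
$\epsilon$, with any fixed confidence, from
$\mathcal{O}(1/\epsilon^2+\sqrt D/\epsilon)$ shadows per state. Since
$2\sqrt D/\epsilon\le1/\epsilon^2+D$, the budget in Eq.~\eqref{eq:total}
suffices for the matrix elements themselves, however small the overlaps are.

\section{Summary and Outlook}\label{sec:summary}

The sample complexity of shadow-based NOQE follows from the single-shot
variance bound alone, and the argument is no longer at order $m$ than at order
three. It applies to any other measurement scheme whose Hermitian shadows
satisfy Eq.~\eqref{eq:single} with some constant in place of $3$. We have not
optimized the dependence on $k$, and we make no claim that these estimators are
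optimal among single-copy protocols.

\appendix

\section{Measurement Sample Complexity}\label{app:proof}

This appendix proves Theorem~\ref{thm:main} from Eq.~\eqref{eq:single}.

\subsection{Preliminaries}

A \emph{block mean} of a state $\sigma$ is the average $Y$ of $b$ independent
shadows of $\sigma$. Its \emph{noise} $X=Y-\sigma$ is Hermitian with mean zero.
Put $\eta=3/b$, and let $A$ be a random matrix independent of $X$. Conditioning
on $A$ and using Eq.~\eqref{eq:single} gives
\begin{equation}\label{eq:open}
\E|\Tr(AX)|^2\le\eta\,\E\|A\|_2^2.
\end{equation}
Apply this to each entry $(AX)_{pq}=\Tr(|q\rangle\langle p|A\,X)$. Since
$\sum_{p,q}\bigl\||q\rangle\langle p|A\bigr\|_2^2=D\|A\|_2^2$, we obtain
\begin{equation}\label{eq:peel}
\E\|AX\|_2^2\le\eta D\,\E\|A\|_2^2,
\qquad
\E\|XA\|_2^2\le\eta D\,\E\|A\|_2^2,
\end{equation}
where the second inequality is the first applied to $A^\dagger$.

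Thus removing an independent noise factor from either end of a product costs a
factor $\eta D$ in $\E\|\cdot\|_2^2$. Removing a fixed matrix $C$ costs a
factor $\|C\|_\infty^2$, because $\|AC\|_2$ and $\|CA\|_2$ are at most
$\|C\|_\infty\|A\|_2$. Every state satisfies
$\|\sigma\|_\infty\le\|\sigma\|_2\le1$.

\subsection{Products of Independent Block Means}

\begin{lemma}\label{lem:product}
Let $Y_1,\dots,Y_k$ be independent block means of states
$\sigma_1,\dots,\sigma_k$, each with block size $b$. If $\|O\|_\infty\le1$ and
$\|O\|_2^2\le B$, then
\begin{equation}\label{eq:product}
\Var[\Tr(OY_1\cdots Y_k)]\le2^k\eta\max\{1,\,B(\eta D)^{k-1}\}.
\end{equation}
\end{lemma}

\begin{proof}
Substitute $Y_j=\sigma_j+X_j$ and expand the trace into $2^k$ terms
$w=\Tr(OZ_1\cdots Z_k)$, with $Z_j\in\{\sigma_j,X_j\}$. For two different terms
$w,w'$, some $X_j$ occurs in exactly one of them, and averaging over that $X_j$
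gives $\E[\overline{w}w']=0$. Hence the noise-free term is the mean, and the
variance is the sum of $\E|w|^2$ over the other terms.

Take a term with $r\ge1$ noise factors, one of which is $X_j$. Cyclicity of the
trace and Eq.~\eqref{eq:open} give
\begin{equation}
\E|w|^2\le\eta\,\E\|Z_{j+1}\cdots Z_k\,O\,Z_1\cdots Z_{j-1}\|_2^2.
\end{equation}
Choose one factor of this product to keep: a state if there is one, and $O$
otherwise. Remove all the others, one at a time, from the two ends. Each of the
$r-1$ noise factors is independent of the factors that remain, so it costs
$\eta D$ by Eq.~\eqref{eq:peel}. A state costs at most $1$, whether it is
removed or kept. The observable costs $\|O\|_\infty^2$ if it is removed and
$\|O\|_2^2$ if it is kept. Therefore
\begin{equation}
\E|w|^2\le\eta\,(\eta D)^{r-1}\times
\begin{cases}
\|O\|_\infty^2, & r<k,\\
\|O\|_2^2, & r=k.
\end{cases}
\end{equation}
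Since $(\eta D)^{r-1}\le\max\{1,(\eta D)^{k-1}\}$ and
$\|O\|_\infty^2\le\min\{1,B\}$, in both cases this is at most
$\eta\max\{1,B(\eta D)^{k-1}\}$. Summing over the terms proves the lemma.
\end{proof}

\subsection{From Block Means to U-Statistics}

Let $b=\lfloor n/m\rfloor\ge n/(2m)$, so that $\eta\le6m/n$. Reorder the $s$
datasets by permutations $\pi=(\pi_1,\dots,\pi_s)$, and cut the first $mb$
shadows of each into $m$ blocks of size $b$. List the block means, dataset by
dataset, as $Y_1,\dots,Y_k$, and put $T_\pi=\Tr(OY_1\cdots Y_k)$. For each
fixed $\pi$ the blocks are independent, so $\E T_\pi=o$ and
Lemma~\ref{lem:product} applies.

The product of the $m$ block means of one dataset is an average of products of
$m$ distinct shadows. Averaging any one such product over all permutations of
that dataset gives Eq.~\eqref{eq:ustat}. Hence $\hat o$ is the average of
$T_\pi$ over all $\pi$. It follows that $\E\hat o=o$ and, by convexity,
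\begin{equation}
\E|\hat o-o|^2\le\max_\pi\E|T_\pi-o|^2\le2^k\max\{\eta,\,D^{k-1}B\eta^k\}.
\end{equation}
This proves Eq.~\eqref{eq:variance}.

\subsection{Final Result}

What remains is the usual median argument. By Eq.~\eqref{eq:variance},
$\Var[\hat o]\le\epsilon^2/8$ for
\begin{equation}
n=\left\lceil6m\max\left\{\frac{2^{k+3}}{\epsilon^2},\;
\left(\frac{2^{k+3}D^{k-1}B}{\epsilon^2}\right)^{1/k}\right\}\right\rceil.
\end{equation}
By Chebyshev's inequality, the real and imaginary parts of $\hat o$ each err by
more than $\epsilon/\sqrt2$ with probability at most $1/4$. Take the median of
each part over $R=\lceil8\ln(2K/\delta)\rceil$ independent repetitions. A median
errs by more than $\epsilon/\sqrt2$ only if at least half of the repetitions
do. By Hoeffding's inequality~\cite{hoeffding63}, this has probability at most
$e^{-R/8}\le\delta/(2K)$. A union bound over the $2K$ medians shows that $Rn$
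shadows per dataset suffice, which is Eq.~\eqref{eq:complexity}. This completes
the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{The Single-Shot Bound}\label{app:single}

For completeness we recall the proof of Eq.~\eqref{eq:single} from
Ref.~\cite{hkp}. The multiqubit Clifford group is a 3-design~\cite{webb,zhu}.
Thus, for fixed $z$ and $t\le3$, the vector $|u\rangle=U^\dagger|z\rangle$
satisfies
\begin{equation}
\E_U\bigl[(|u\rangle\langle u|)^{\otimes t}\bigr]
=\frac{\sum_{\tau\in S_t}W_\tau}{D(D+1)\cdots(D+t-1)},
\end{equation}
where $W_\tau$ permutes the tensor factors. Each of the $D$ outcomes $z$ has
probability $\langle u|\rho|u\rangle$. For traceless Hermitian $A$ we have
$\Tr(A\hat\rho)=(D+1)\langle u|A|u\rangle$, and so
\begin{align}
\E[\Tr(A\hat\rho)]
&=D(D+1)\,\E_U\bigl[\langle u|\rho|u\rangle\langle u|A|u\rangle\bigr]
=\Tr(A\rho),\\
\E[\Tr(A\hat\rho)^2]
&=D(D+1)^2\,\E_U\bigl[\langle u|\rho|u\rangle\langle u|A|u\rangle^2\bigr]
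=\frac{D+1}{D+2}\bigl[\Tr(A^2)+2\Tr(\rho A^2)\bigr]\le3\|A\|_2^2.
\end{align}
Since $\Tr\hat\rho=1$, the first line gives $\E[\hat\rho]=\rho$. For the same
reason, replacing a Hermitian $A$ by its traceless part leaves the variance
unchanged. This replacement does not increase $\|A\|_2$, so the second line
gives the variance bound.

\section{Matrix Elements without Division}\label{app:direct}

Here we prove Proposition~\ref{prop:direct}. Write $Y=\rho_i^R+X$ and
$Y'=\rho_j^R+X'$, and put $\eta=3/n$. Since
$Q\rho_j^R|0\rangle=|\psi_j\rangle/2$, and likewise for $i$,
\begin{equation}
4\langle0|YQOQY'|0\rangle=\langle\psi_i|O|\psi_j\rangle
+2\langle0|XQO|\psi_j\rangle+2\langle\psi_i|OQX'|0\rangle
+4\langle0|XQOQX'|0\rangle.
\end{equation}
As in Lemma~\ref{lem:product}, the last three terms have mean zero and are
mutually orthogonal. By Eq.~\eqref{eq:open} with $A$ of rank at most one, the
two middle terms have mean squared modulus at most $4\eta$ each. For the last
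term, apply Eq.~\eqref{eq:open} first to $X$ and then to each entry of the
vector $QOQX'|0\rangle$:
\begin{equation}
16\,\E|\langle0|XQOQX'|0\rangle|^2
\le16\eta\,\E\bigl\|QOQX'|0\rangle\bigr\|^2
\le16\eta^2\|QOQ\|_2^2\le16\eta^2B.
\end{equation}
The variance is therefore at most $8\eta+16\eta^2B=24/n+144B/n^2$.
\hfill$\square$

\end{document}
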